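\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hel}{d_{\mathrm H}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The minimax rate of entropy estimation over H\"older balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the entropy of an $s$-H\"older
density on $[0,1]^d$ that is allowed to vanish. For every $s>0$ and $d\ge1$,
the optimal root mean squared error is of order
\[
n^{-\frac{s}{s+d}}(\ln n)^{-\frac{s+2d}{s+d}}+n^{-\frac12}.
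\]
Earlier bounds left a logarithmic gap for $s\le2$ and a polynomial gap for
$s>2$. To remove the polynomial gap, we fit a truncated maximum likelihood
pilot and smooth the data in the local norm of its log-likelihood. To remove
the logarithmic gap, we extrapolate analytically from coarse resolutions to
fine ones.
\end{abstract}

\section{Introduction}

The estimation of smooth integral functionals of a density has a mature theory
\cite{BM95,KP96,L96}. Entropy falls under this theory when the density is
bounded away from zero. Without that assumption, the singularity of the
logarithm dominates the error, and the rates are slower. Han, Jiao, Weissman
and Wu \cite{HJWW20} found the exact rate when the smoothness is at most $2$ and
is measured in $L_p$ with $2\le p<\infty$. For the classical H\"older balls
($p=\infty$), their upper and lower bounds do not match, even for Lipschitz
densities in the plane. For smoothness above $2$ in dimension $d\ge3$, the bounds
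do not determine the exponent of $n$.

We settle the H\"older case for all smoothness levels and dimensions. Our
starting point is the treatment of the logarithmic loss by Avital et al.\
\cite{AEKTW20}. They maximize a likelihood over smooth functions truncated away
from zero, at a level adapted to the sample size, and they analyze the
optimization in the local norms defined by the Hessian. We use a truncated
maximum likelihood fit as a pilot, and give its local norm a statistical role.
The norm selects the smoothing kernel at each point, and its dual tells us how
finely the singularity of the logarithm can be resolved there.

\paragraph{Problem setting.}
Fix $s>0$ and $d\ge1$, and put $s_0=\lceil s\rceil-1$. For a function $f$ on
$Q=[0,1]^d$, we write $\|f\|_{C^s}\le R$ if all partial derivatives of order at
most $s_0$ (including $f$) are bounded by $R$ in absolute value, and those of
order $s_0$ satisfy
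$|\partial^\alpha f(x)-\partial^\alpha f(y)|\le R|x-y|^{s-s_0}$.
Let $\F_R$ be the set of probability densities on $Q$ with $\|f\|_{C^s}\le R$.
From $n$ iid draws from $f\in\F_R$ we wish to estimate $H(f)=-\int f\ln f$.
Define
\[
\mathcal R_n=\inf_{\wh H}\sup_{f\in\F_R}\big(\E_f(\wh H-H(f))^2\big)^{1/2},
\qquad
\varepsilon_n=n^{-\frac{s}{s+d}}(\ln n)^{-\frac{s+2d}{s+d}}.
\]

\paragraph{Our contributions.}
We show that for all $s>0$, $d\ge1$ and $R\ge R_0(s,d)$,
\[
\mathcal R_n\asymp\varepsilon_n+n^{-1/2}.
\]
In particular, entropy can be estimated at the parametric rate if and only if
$s\ge d$. The paper contains:
\begin{itemize}
\item an estimator (Algorithm~\ref{alg}) that attains this rate
(Theorem~\ref{thm:main}), which is our main result;
\item a proof of the matching lower bound (Theorem~\ref{thm:lower}), which is
due to \cite{HJWW20} and is included for completeness;
\item the same upper bound for mutual information and for the Bayes risk of
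binary regression under the logarithmic loss (Corollary~\ref{cor}).
\end{itemize}

\section{Related Work}

The closest work is \cite{HJWW20}. For $0<s\le2$ it gives the upper bound
$(n\ln n)^{-s/(s+d)}+n^{-1/2}$, which is sharp when smoothness is measured in
$L_p$ with $2\le p<\infty$. For H\"older balls it gives the lower bound
$\varepsilon_n+n^{-1/2}$. Jiao, Gao and Han \cite{JGH18} showed that for $s\le2$
the nearest neighbor estimator comes within logarithmic factors of this lower
bound without knowing $s$. These are the best bounds we know of for the full
H\"older ball. When $s\le2$ and $s<d$, we improve the upper bound by the factor
$(\ln n)^{2d/(s+d)}$. When $s>2$ and $d\ge3$, the bound inherited from $s=2$ is
$(n\ln n)^{-2/(d+2)}$, and we improve it by a power of $n$.

Berrett, Samworth and Yuan \cite{BSY19} exploit higher smoothness under
conditions that bound the derivatives of the density in terms of its value.
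Related flatness conditions are studied in \cite{RS17}. We impose no such
condition.

Approximating a non-smooth functional by one with an unbiased estimator, and
proving lower bounds by moment matching, goes back to \cite{LNS99,CL11}. For
discrete entropy this was carried out in \cite{JVHW15,WY16}, and we follow the
same outline. Our extrapolation retains the products of multiresolution
components whose levels have a bounded sum. This is a hyperbolic cross, and
related truncations appear in the higher order estimators of
\cite{KP96,RLMTV17}. Here the order grows like $\ln n$.

The likelihood analysis of our pilot is the standard one for sieves
\cite{WS95}. Averaging over a Hellinger confidence set in order to control
density ratios is an idea we take from Compton et al.\ \cite{CLMQZ26}.

\section{Technical Background}

Constants $c,C,C_0,C_1,\dots$ are positive and depend only on $s,d,R$.
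Unnumbered constants may change between occurrences. We assume throughout that
$n$ exceeds such a constant. We write $\ln_+x=\max(\ln x,0)$, and
$\avg_{|t|=T}$ for the uniform average over a circle in $\mathbb C$.

\paragraph{Poisson processes.}
If $N$ is a Poisson process on $Q$ with integrable intensity $g$, and $u$ is a
complex function with $\int|u|g<\infty$, then
\begin{equation}\label{eq:pgf}
\E\prod_{y\in N}u(y)=\exp\int(u-1)g.
\end{equation}
The Hellinger distance between intensities is given by
$\hel^2(p,g)=\int(\sqrt p-\sqrt g)^2$.

\paragraph{Cells.}
Put
\[
L=\ln n,\qquad \nu=n/4,\qquad h=\big\lceil(n/L)^{1/(s+d)}\big\rceil^{-1},
\qquad \Lambda=\nu h^d.
\]
Then
\begin{equation}\label{eq:scales}
nh^{s+d}\asymp L,\qquad
\Lambda\asymp n^{\frac s{s+d}}L^{\frac d{s+d}},\qquad
\frac1{\Lambda L}\asymp\varepsilon_n .
\end{equation}
Divide $Q$ into $h^{-d}\le n$ cubes of side $h$, called cells. Let $f\ge0$ with
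$\|f\|_{C^s}\le R$. A Poisson process with intensity $\nu f$, restricted to the
cell $x_0+hQ$ and rescaled to $Q$, has intensity $g(x)=\Lambda f(x_0+hx)$.
Thus $0\le g\le R\Lambda$ and
\begin{equation}\label{eq:cells}
H(f)=-\frac1\nu\sum_{\text{cells}}\int_Q g\ln(g/\Lambda).
\end{equation}
Let $V$ be the space of polynomials of degree at most $s_0$, and $b=\dim V$.
By Taylor's theorem and \eqref{eq:scales}, for every dyadic cube $I\subseteq Q$
of side $2^{-j}$ there is a $p_I\in V$ with
\begin{equation}\label{eq:taylor}
\sup_I|g-p_I|\le C_0L2^{-js}.
\end{equation}
Cubes are taken half-open, and null sets are ignored.

\paragraph{Local norms.}
For $q\in V$ strictly positive on $Q$, let
\[
\|u\|_q^2=\int_Q u^2/q .
\]
This is the Hessian form at $q$ of the expected negative Poisson
log-likelihood, when the true intensity is $q$. Let $V_j$ consist of the
functions that agree with a member of $V$ on each dyadic cube of side $2^{-j}$.
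Let $\Pi_j$ be the orthogonal projection onto $V_j$ for $\|\cdot\|_q$. If $(e_i)$
is an orthonormal basis of $V_j$ and $k_j(x,y)=\sum_ie_i(x)e_i(y)$, then
\[
\Pi_ju(x)=\int k_j(x,y)\frac{u(y)}{q(y)}\,dy,\qquad
k_j(x,x)=\sup\{v(x)^2:\ v\in V_j,\ \|v\|_q\le1\}.
\]
So $k_j(x,x)^{1/2}$ is the dual local norm of evaluation at $x$. We have
\begin{equation}\label{eq:trace}
\int_Q\frac{k_j(x,x)}{q(x)}\,dx=b\,2^{jd},\qquad
|k_j(x,y)|\le C2^{jd}\sup q .
\end{equation}
The identity counts the basis vectors. For the inequality, equivalence of norms
on $V$ gives $v(x)^2\le C2^{jd}\int v^2$ for $v\in V_j$. This proves the case
$x=y$, and Cauchy--Schwarz gives the rest. Finally, set $\Pi_{-1}=0$,
$k_{-1}=0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$.

\section{Estimation Algorithm}

This section constructs the estimator for the following theorem, whose proof is
completed in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:main}
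For every $s>0$, $d\ge1$ and $R\ge1$ there is an estimator $\wh H$, based on $n$
iid observations, such that
\[
\sup_{f\in\F_R}\E_f(\wh H-H(f))^2\le C\big(\varepsilon_n^2+n^{-1}\big).
\]
\end{theorem}

Write $\Phi(z,q)=z\ln(z/q)-z+q$. For any positive pilot $q$, the contribution
of a cell to \eqref{eq:cells} splits as
\begin{equation}\label{eq:split}
\int g\ln(g/\Lambda)=\int g\,\big(1+\ln(q/\Lambda)\big)-\int q+\int\Phi(g,q).
\end{equation}
The first term is linear in $g$ and the second is known. The work lies in
estimating the third.

\begin{algorithm}[h]
\caption{Entropy estimation with a truncated pilot}\label{alg}
\KwIn{independent Poisson processes $N'$ and $N$, each with intensity $\nu f$}
\ForEach{cell, rescaled to $Q$}{
compute the pilot $q$ from $N'$ (Section~\ref{sec:pilot})\;
compute $\wh W$ from $q$ and $N$ by \eqref{eq:W}\;
set $\wh T=\sum_{y\in N}\big(1+\ln(q(y)/\Lambda)\big)-\int q+\wh W$\;
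}
\Return{$-\nu^{-1}\sum_{\mathrm{cells}}\wh T$, clipped to $[-B_R,B_R]$, where
$B_R=\max_{0\le z\le R}|z\ln z|$}
\end{algorithm}

For the rest of this section we work in one cell, where $N'$ and $N$ have
intensity $g$.

\subsection{The truncated pilot}\label{sec:pilot}

Fix a subset $\mathcal P$ of $\{p\in V:\ L\le p\le n^2\text{ on }Q\}$ that is
$1$-dense in this set for the supremum norm. By the volume bound we may take
$|\mathcal P|\le(1+2n^2)^b\le n^{3b}$. Let $\hat p$ maximize over $\mathcal P$ the
log-likelihood
\[
\ell(p)=\sum_{y\in N'}\ln p(y)-\int p .
\]
A constant floor does not guarantee that $\hat p$ dominates a fixed multiple of
$g$. We therefore raise the floor in a way that depends on the data. With
$C_1=(2C_0+2)^2+6b+6$, let
\[
S=\{p\in V:\ p\ge L\text{ on }Q,\ \ \hel^2(p,\hat p)\le4C_1L\}.
\]
This set is nonempty, compact and convex. The pilot $q$ is its centroid.

\begin{lemma}\label{lem:pilot}
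We always have $q\in V$ and $q\ge L$. With probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:good}
g\le C_2\,q\ \text{ on }Q,\qquad \|g-q\|_q^2\le C_2L,\qquad \sup q\le C_2\Lambda.
\end{equation}
\end{lemma}

The proof is given in Appendix~\ref{app:pilot}. We combine the dual local norms
of all resolutions into one noise level,
\[
\sigma(x)^2=\sum_{j\ge0}2^{-j(d+s/2)}k_j(x,x).
\]
By \eqref{eq:trace}, and because the constant $\sqrt L$ has local norm at most
$1$,
\begin{equation}\label{eq:sigma}
\int_Q\sigma^2/q\le C,\qquad L\le\sigma^2\le C\sup q .
\end{equation}
The ratio $\sigma^2/q$ may be large near the zeros of $g$. Our bias will depend
only on its integral, which is why we need no flatness condition when $s>2$.

\subsection{An entire surrogate for the logarithmic term}

\begin{lemma}\label{lem:entire}
For numbers $q,\sigma>0$ and $\tau\ge1$ there is an entire function $G$,
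depending continuously on $(q,\sigma)$, such that
\begin{align}
|G(z)-\Phi(z,q)|&\le\frac{C}{\tau^2}\cdot\frac{\sigma^2}{q}
&&(z\ge0),\label{eq:approx}\\
|G(z)|&\le C\,\frac{\sigma^2}{q}\Big(1+\ln_+\frac\sigma q\Big)
\exp\Big(\frac{2\tau|z-q|}{\sigma}\Big)&&(z\in\mathbb C).\label{eq:growth}
\end{align}
Here $C$ is an absolute constant.
\end{lemma}

The construction is in Appendix~\ref{app:entire}. We write $G_x$ for the
function associated with $q(x)$ and $\sigma(x)$. The parameter $\tau$ is chosen
in Section~\ref{sec:choice}. Functions with the growth \eqref{eq:growth} can be
estimated without bias, as follows.

\begin{lemma}\label{lem:unbiased}
Let $G$ be entire with $|G(z)|\le Me^{\lambda|z-q|}$, where $q\in\mathbb R$ and
$\lambda>0$. Let $K:Q\to\mathbb C$ be bounded, and put $z_0=\int Kg$ and
$T=2e\lambda$. Then
\[
U=\avg_{|t|=T}\Big[\Big(\sum_{i\ge0}G^{(i)}(q)\,t^{-i}\Big)\,
e^{-tq}\prod_{y\in N}\big(1+tK(y)\big)\Big]
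\]
satisfies $\E U=G(z_0)$ and
\[
(\E|U|^2)^{1/2}\le2M\exp\Big(T|z_0-q|+\frac{T^2}2\int|K|^2g\Big).
\]
\end{lemma}

\begin{proof}
Cauchy's estimate on the circle of radius $i/\lambda$ gives
$|G^{(i)}(q)|\le M(e\lambda)^i$. Hence the series converges uniformly on $|t|=T$
and is bounded there by $2M$. Let $Z(t)=e^{-tq}\prod_{y\in N}(1+tK(y))$. By
\eqref{eq:pgf},
\[
\E Z(t)=e^{t(z_0-q)},\qquad
\E|Z(t)|^2=\exp\Big(2\re\big(t(z_0-q)\big)+T^2\int|K|^2g\Big).
\]
Since $\avg_{|t|=T}t^{-i}e^{t(z_0-q)}=(z_0-q)^i/i!$, the first identity shows
that $\E U$ is the Taylor series of $G$ about $q$, evaluated at $z_0$. The second
identity and Minkowski's inequality give the moment bound.
\end{proof}

\subsection{Extrapolation in the resolution}

For complex $\zeta$ define
\[
g_\zeta(x)=\sum_{j\ge0}\zeta^j\Delta_jg(x),\qquad
A(\zeta)=\int_QG_x\big(g_\zeta(x)\big)\,dx .
\]
At $\zeta=1$ we recover $g$, so $A(1)$ approximates $\int\Phi(g,q)$. For small
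$|\zeta|$ the fine resolutions are damped, and $A(\zeta)$ can be estimated. We
use these estimates to evaluate a Taylor polynomial of $A$ at $1$.

Put $r=2^{-(d+s)}$. For $|\zeta|=r$, let
\[
K_{x,\zeta}(y)=\frac1{q(y)}\sum_{j\ge0}\zeta^j\,(k_j-k_{j-1})(x,y).
\]
By \eqref{eq:trace} this series converges uniformly. Thus $K_{x,\zeta}$ is
bounded and $\int K_{x,\zeta}\,g=g_\zeta(x)$. Let $U_{x,\zeta}$ be the statistic
of Lemma~\ref{lem:unbiased} for the function $G_x$, the center $q(x)$, the kernel
$K_{x,\zeta}$ and $\lambda=2\tau/\sigma(x)$. For an integer $m$ specified in
Lemma~\ref{lem:cell}, set
\begin{equation}\label{eq:W}
\wh W=\re\int_Q\ \avg_{|\zeta|=r}
\Big[\Big(\sum_{i=0}^m\zeta^{-i}\Big)U_{x,\zeta}\Big]\,dx .
\end{equation}

\section{Lower bound}

The following bound and its method of proof are from \cite{HJWW20}, building on
\cite{JVHW15,WY16}. The densities used in the proof vanish near the boundary of
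$Q$. Hence the rate is unchanged if periodic or zero boundary conditions are
added to the class.

\begin{theorem}\label{thm:lower}
There is an $R_0=R_0(s,d)$ such that
$\mathcal R_n\ge c(\varepsilon_n+n^{-1/2})$ whenever $R\ge R_0$.
\end{theorem}

\begin{proof}
Fix $C^\infty$ densities $f_0$ and $\varphi$ with compact supports in $(0,1)^d$,
with $f_0$ supported where the first coordinate exceeds $1/2$.

Since $f_0$ is not constant on $\{f_0>0\}$, there is a smooth $u$, compactly
supported in that set, with $\int u=0$ and $\int u\ln f_0\ne0$. The densities
$f_0$ and $f_0+n^{-1/2}u$ have entropies that differ by at least $cn^{-1/2}$, and
their $n$-fold products have bounded Kullback--Leibler divergence. Le Cam's
two-point bound gives $\mathcal R_n\ge cn^{-1/2}$.

For the other term, let $y_j+hQ$, $1\le j\le J$, be the cells on which the first
coordinate is at most $1/2$. Then $J\asymp h^{-d}$. For $\theta\in[0,L]^J$ put
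\[
f_\theta(x)=f_0(x)+\sum_j\frac{\theta_j}{2nh^d}\,\varphi\Big(\frac{x-y_j}h\Big),
\qquad S_1=\sum_j\frac{\theta_j}{2n},\qquad
S_2=\sum_j\frac{\theta_j\ln\theta_j}{2n}.
\]
The bumps have disjoint supports and coefficients $O(h^s)$, so
$\|f_\theta\|_{C^s}\le R_0$ for a suitable $R_0(s,d)$. Therefore
$\bar f_\theta=f_\theta/(1+S_1)$ belongs to $\F_R$, and
\[
H(\bar f_\theta)=\Gamma(S_1,S_2):=
\frac{H(f_0)+S_1\big(H(\varphi)+\ln(2nh^d)\big)-S_2}{1+S_1}+\ln(1+S_1).
\]
The pair $(S_1,S_2)$ lies in $[0,1]\times[-1,1]$, where $\Gamma$ is
$CL$-Lipschitz.

Draw the $\theta_j$ iid from one of the two laws in Lemma~\ref{lem:moments}. The
two priors give the same $\E S_1$, while their values of $\E S_2$ differ by at
least $cJ/(nL)$. So the two values of $\Gamma(\E S_1,\E S_2)$ differ by some
$\gamma\ge cJ/(nL)\asymp\varepsilon_n$. Under each prior, $H(\bar f_\theta)$
deviates from the corresponding value by at most $C\sqrt J\,L^3/n=o(\gamma)$ in
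root mean square.

Now observe a Poisson process with intensity $2nf_\theta$. The counts in the $J$
cells are sufficient for $\theta$ and are independent Poisson variables with
means $\theta_j$. By Lemma~\ref{lem:moments}, the two mixture laws of the process
are within $Jn^{-20}=o(1)$ in total variation. With probability $1-o(1)$ the
process has at least $n$ points, and it then supplies $n$ iid draws from
$\bar f_\theta$. By Chebyshev's inequality, an estimator with root mean squared
error at most $\gamma/20$ on $\F_R$ would identify the prior with error
probability at most $1/25+o(1)$ under each hypothesis. This contradicts the total
variation bound. Hence $\mathcal R_n\ge\gamma/20$.
\end{proof}

\section{Upper bound}\label{sec:upper}

We analyze Algorithm~\ref{alg} in the Poisson model, where $f$ need not
integrate to one.

\begin{theorem}\label{thm:poisson}
Let $m$ and $\tau$ be as in Lemma~\ref{lem:cell} and Section~\ref{sec:choice}.
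For every $f\ge0$ with $\|f\|_{C^s}\le R$, the output $\wh H$ of
Algorithm~\ref{alg} satisfies
$\E(\wh H-H(f))^2\le C(\varepsilon_n^2+n^{-1})$.
\end{theorem}

\paragraph{Remark.}
This implies Theorem~\ref{thm:main}. Draw independent Poisson variables $n_1,n_2$
with mean $\nu=n/4$. The first $n_1$ and the next $n_2$ terms of an infinite iid
sample form the two processes. If $n_1+n_2>n$, we output $0$ instead. By
Chebyshev's inequality this has probability at most $2/n$. Since
$|H(f)|\le B_R$, it adds at most $C/n$ to the mean squared error.

\subsection{Multiresolution estimates}

In the next two lemmas we fix a cell and condition on a pilot that satisfies
\eqref{eq:good}. Put $\rho=2^{s/2}>1$.

\begin{lemma}\label{lem:multi}
For each $x$, the function $\zeta\mapsto g_\zeta(x)$ is analytic in
$|\zeta|<2^{3s/4}$, and $g_1=g$ almost everywhere. Moreover,
\begin{align}
|g_\zeta(x)-q(x)|&\le C\sqrt L\,\sigma(x)&&(|\zeta|\le\rho),\label{eq:signal}\\
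\int|K_{x,\zeta}|^2g&\le C\sigma(x)^2&&(|\zeta|=r).\label{eq:noise}
\end{align}
\end{lemma}

\begin{proof}
Let $j\ge1$, and let $I$ be the dyadic cube of side $2^{-(j-1)}$ that contains
$x$. Both $V_j$ and $V_{j-1}$ are orthogonal sums over the cubes of this size.
Hence $\Delta_j$ commutes with multiplication by $1_I$. It also annihilates
$p_I1_I\in V_{j-1}$, so $\Delta_jg(x)=\Delta_j[(g-p_I)1_I](x)$. Now $\Delta_j$ is
an orthogonal projection with range in $V_j$. Using \eqref{eq:taylor}, $q\ge L$
and $k_j(x,x)\le2^{j(d+s/2)}\sigma(x)^2$, we get
\begin{align*}
|\Delta_jg(x)|&\le k_j(x,x)^{1/2}\,\|(g-p_I)1_I\|_q\\
&\le2^{j(d/2+s/4)}\sigma(x)\cdot C\sqrt L\,2^{-js-jd/2}
=C\sqrt L\,\sigma(x)\,2^{-3js/4}.
\end{align*}
For $j=0$ we have $\Pi_0q=q$, so \eqref{eq:good} gives
\[
|\Delta_0g(x)-q(x)|\le k_0(x,x)^{1/2}\|g-q\|_q\le C\sqrt L\,\sigma(x).
\]
Summing over $j$ proves analyticity and \eqref{eq:signal}. At $\zeta=1$ the
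partial sums are $\Pi_jg$. These converge to $g$ in $\|\cdot\|_q$ by
\eqref{eq:taylor}, so $g_1=g$ almost everywhere.

The function $(k_j-k_{j-1})(x,\cdot)$ represents evaluation at $x$ on the range
of $\Delta_j$. For different $j$ these functions are therefore orthogonal, and
their squared local norms are $(k_j-k_{j-1})(x,x)\le k_j(x,x)$. Since
$g\le C_2q$ and $r^2\le2^{-(d+s/2)}$,
\[
\int|K_{x,\zeta}|^2g\le C_2\int|K_{x,\zeta}|^2q
\le C_2\sum_{j\ge0}r^{2j}k_j(x,x)\le C_2\,\sigma(x)^2.\qedhere
\]
\end{proof}

\subsection{Bias and variance in one cell}

\begin{lemma}\label{lem:cell}
There are constants $C,C_3,C_4$, not depending on $\tau$, such that for
$1\le\tau\le\sqrt L$ and $m=\lceil C_3\tau\sqrt L\rceil$,
\[
\Big|\E\wh W-\int\Phi(g,q)\Big|\le\frac C{\tau^2},\qquad
(\E\wh W^2)^{1/2}\le CL\,e^{C_4\tau\sqrt L}.
\]
\end{lemma}

\begin{proof}
Write $w=\sigma^2/q$. By \eqref{eq:good} and \eqref{eq:sigma}, we have
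$\int w\le C$ and $1+\ln_+(\sigma/q)\le CL$. So \eqref{eq:growth} gives
\begin{equation}\label{eq:Gx}
|G_x(z)|\le CL\,w(x)\exp\big(2\tau|z-q(x)|/\sigma(x)\big).
\end{equation}
By Lemma~\ref{lem:multi}, $A$ is analytic in $|\zeta|<\rho$ and is bounded there
by $CLe^{C\tau\sqrt L}$. Its Taylor coefficients at $0$ therefore satisfy
$|A_i|\le CLe^{C\tau\sqrt L}\rho^{-i}$. For $C_3$ large enough,
\[
\Big|A(1)-\sum_{i=0}^mA_i\Big|\le CLe^{C\tau\sqrt L}\rho^{-m}
\le CLe^{-\tau\sqrt L}\le\frac C{\tau^2},
\]
where the last step uses that $y^2e^{-y}$ is bounded for $y\ge0$. Since
$g_1=g\ge0$, \eqref{eq:approx} gives
\[
\Big|A(1)-\int\Phi(g,q)\Big|\le\frac C{\tau^2}\int w\le\frac C{\tau^2}.
\]

Next apply Lemma~\ref{lem:unbiased}, with $T=4e\tau/\sigma(x)$. By
\eqref{eq:signal}, \eqref{eq:noise} and \eqref{eq:Gx}, for $|\zeta|=r$,
\[
\E U_{x,\zeta}=G_x(g_\zeta(x)),\qquad
(\E|U_{x,\zeta}|^2)^{1/2}\le CL\,w(x)\,e^{C\tau\sqrt L+C\tau^2}.
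\]
Because $A_i=\avg_{|\zeta|=r}\zeta^{-i}A(\zeta)$, Fubini's theorem gives
$\E\wh W=\re\sum_{i\le m}A_i$. This proves the bias bound. Finally,
$\sum_{i\le m}r^{-i}\le2r^{-m}$, so Minkowski's inequality yields
\[
(\E\wh W^2)^{1/2}\le CL\,r^{-m}e^{C\tau\sqrt L+C\tau^2}\int w .
\]
The second claim follows from $m\le(C_3+1)\tau\sqrt L$ and
$\tau^2\le\tau\sqrt L$.
\end{proof}

\subsection{Choice of parameters}\label{sec:choice}

Set
\[
\tau=c_0\sqrt L,\qquad c_0=\min\Big\{1,\ \frac{s}{4C_4(s+d)}\Big\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
By Lemma~\ref{lem:pilot}, with probability at least $1-2/n$ the pilot satisfies
\eqref{eq:good} in every cell. Both $H(f)$ and the output lie in $[-B_R,B_R]$, so
the complementary event contributes at most $C/n$. Condition on a realization of
$N'$ in the good event.

In each cell, Lemma~\ref{lem:cell} and \eqref{eq:scales} show that $\wh W$ has
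bias at most $C/L$, and that
\[
\E\wh W^2\le CL^2n^{\frac{s}{2(s+d)}}\le C\Lambda .
\]
The sum over $y\in N$ in $\wh T$ is unbiased for the first term of
\eqref{eq:split}. Its variance is
\[
\int g\,\big(1+\ln(q/\Lambda)\big)^2
\le C_2\Lambda\sup_{0<z\le C_2}z(1+\ln z)^2\le C\Lambda ,
\]
by \eqref{eq:good}. Thus $\wh T$ estimates $\int g\ln(g/\Lambda)$ with bias at
most $C/L$ and variance at most $C\Lambda$.

Given $N'$, the statistics $\wh T$ of different cells are independent. Clipping
cannot increase the error. By \eqref{eq:cells}, the conditional mean squared
error is at most
\[
\Big(\frac{Ch^{-d}}{\nu L}\Big)^2+\frac{Ch^{-d}\Lambda}{\nu^2}
=\frac{C^2}{(\Lambda L)^2}+\frac C\nu .
\]
By \eqref{eq:scales}, this is $O(\varepsilon_n^2+n^{-1})$.
\end{proof}

\begin{corollary}\label{cor}
Each of the following can be estimated from $n$ iid observations with root mean
squared error $O(\varepsilon_n+n^{-1/2})$:
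\begin{enumerate}
\item[(i)] the mutual information between two complementary blocks of
coordinates of $X\sim f\in\F_R$;
\item[(ii)] the Bayes risk
$\inf_\eta\E[-Y\ln\eta(X)-(1-Y)\ln(1-\eta(X))]$, where
$(X,Y)\in Q\times\{0,1\}$ has joint density $f_y(x)$ with
$\|f_0\|_{C^s},\|f_1\|_{C^s}\le R$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), the two marginal densities obey the same H\"older bound in lower
dimensions. Apply Theorem~\ref{thm:main} to them and to $f$. For (ii), the risk
equals $H(f_0)+H(f_1)-H(f_0+f_1)$. Poissonize as in the remark after
Theorem~\ref{thm:poisson}. The points with label $y$ form processes with
intensity $\nu f_y$, so that theorem applies to each term, with $2R$ in place of
$R$.
\end{proof}

In the units of $f$, the pilot is truncated at level
$L/\Lambda\asymp(\ln n/n)^{s/(s+d)}$, and the final bias is smaller than this
level by a factor of order $\ln^2n$. The estimator uses the values of $s$ and
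$R$, and we have not studied adaptation or running time. The uniform bound
\eqref{eq:taylor} is essential to Lemma~\ref{lem:multi}, so our proof does not
cover smoothness $s>2$ measured in $L_p$ with $p<\infty$.

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

The first claim holds because $q\in S$. By \eqref{eq:taylor}, the polynomial
$p_Q+(C_0+1)L$ lies between $g+L$ and $g+(2C_0+1)L\le n^2$. Let
$p^*\in\mathcal P$ be within $1$ of it. Then $p^*\ge\max(g,L)$ and
\[
\hel^2(g,p^*)\le\int\frac{(g-p^*)^2}{p^*}\le(2C_0+2)^2L .
\]
Almost surely $g$ is positive at every point of $N'$, so $\ell(g)$ is finite.
By \eqref{eq:pgf}, for each $p\in\mathcal P$,
\[
\E e^{(\ell(p)-\ell(g))/2}=e^{-\hel^2(p,g)/2},\qquad
\E e^{\ell(g)-\ell(p^*)}=\exp\int\frac{(g-p^*)^2}{p^*}.
\]
By Markov's inequality and a union bound, with probability at least $1-2n^{-2}$,
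\begin{align*}
\ell(p)-\ell(g)&\le-\hel^2(p,g)+(6b+4)L\qquad\text{for all }p\in\mathcal P,\\
\ell(g)-\ell(p^*)&\le(2C_0+2)^2L+2L .
\end{align*}
Take $p=\hat p$, add the two inequalities, and use $\ell(\hat p)\ge\ell(p^*)$.
This gives $\hel^2(\hat p,g)\le C_1L$. The triangle inequality now shows that
$p^*\in S$ and $\hel^2(g,q)\le9C_1L$.

We use the Minkowski--Radon theorem \cite{BF34}: if $q$ is the centroid of a
compact convex set $S$ of dimension at most $b$, then $q+(q-p)/b\in S$ for every
$p\in S$. All members of $S$ are positive on $Q$. Taking $p=p^*$ therefore gives
$g\le p^*\le(b+1)q$. Consequently
\[
\|g-q\|_q^2=\int(\sqrt g-\sqrt q)^2\big(1+\sqrt{g/q}\big)^2
\le9\big(1+\sqrt{b+1}\big)^2C_1L .
\]
Finally, $q\le2g+(g-q)^2/q$ pointwise, so $\int q\le2R\Lambda+CL\le C\Lambda$.
Equivalence of norms on $V$ gives $\sup q\le C\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:entire}}\label{app:entire}

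We smooth $\Phi$ in the variable $\sqrt z$ with a band-limited kernel. Fix a real
even $C^\infty$ function $\chi$, supported in $[-1,1]$ and equal to $1$ near $0$.
Let $\kappa(u)=(2\pi)^{-1}\int\chi(\xi)e^{i\xi u}d\xi$. This function is even and
entire, and integration by parts gives
\begin{equation}\label{eq:pw}
|\kappa(u)|\le C(1+|u|)^{-5}e^{|\im u|}\qquad(u\in\mathbb C).
\end{equation}
On the real line, $\int\kappa=1$ and $\int t\kappa(t)dt=\int t^2\kappa(t)dt=0$.
So convolution with $\kappa_\tau(u)=\tau\kappa(\tau u)$ preserves quadratic
polynomials.

Put $w=\sigma^2/q$ and $a=q/w=q^2/\sigma^2$. Define
\[
B(t)=\Phi(t^2,a)\quad(t\in\mathbb R),\qquad
F(u)=\int_{\mathbb R}B(t)\,\kappa_\tau(u-t)\,dt\quad(u\in\mathbb C).
\]
The function $F$ is even and entire. Hence $G(z)=wF(\sqrt{z/w})$ is well defined
and entire, and it depends continuously on $(q,\sigma)$. By homogeneity,
$wB(\sqrt{z/w})=\Phi(z,q)$ for $z\ge0$.

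\paragraph{Approximation.}
Let $\psi(t)=t^2\ln t^2$. Both $B-\psi$ and $\psi(t/\tau)-\tau^{-2}\psi(t)$ are
quadratic polynomials. So for real $u$,
\[
F(u)-B(u)=(\psi*\kappa_\tau-\psi)(u)=\tau^{-2}(\psi*\kappa-\psi)(\tau u).
\]
To prove \eqref{eq:approx}, it suffices to show that $\psi*\kappa-\psi$ is
bounded on $\mathbb R$. It is bounded on $[-1,1]$ by continuity.

Let $P(y)$ be the difference between $\psi(1+y)$ and its second order Taylor
polynomial at $y=0$. Then $|P(y)|\le C|y|^3$ for all real $y$, because $\psi$ is
continuous, is smooth near $1$, and grows more slowly than a cubic. For
$|u|\ge1$ we have
\[
\psi(u+t)=u^2\psi(1+t/u)+(u+t)^2\ln u^2 .
\]
So the second order Taylor remainder of $\psi$ at $u$ is $u^2P(t/u)$, which is at
most $C|t|^3$ in absolute value. Hence
$|(\psi*\kappa-\psi)(u)|\le C\int|t|^3|\kappa(t)|dt\le C$.

\paragraph{Growth.}
For $y\ge0$ we have $y\ln y-y+1\le C(\sqrt y-1)^2(1+\ln_+y)$, since the ratio of
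the two sides is continuous and has finite limits at $0$, $1$ and $\infty$. Put
$\beta=1+\ln_+(\sigma/q)$ and, for real $t$, $\delta=|t-\sqrt a|$. Then
$\big||t|-\sqrt a\big|\le\delta$ and $|t|/\sqrt a\le(1+\delta)\max(1,\sigma/q)$.
Taking $y=t^2/a$ gives
\[
0\le B(t)\le C\beta\,(1+|t-\sqrt a|)^3 .
\]
For complex $u$ we have $|t-\sqrt a|\le|t-\re u|+|u-\sqrt a|$ and
$|\im u|\le|u-\sqrt a|$. By \eqref{eq:pw} and $\tau\ge1$,
\[
|F(u)|\le C\beta\,(1+|u-\sqrt a|)^3e^{\tau|u-\sqrt a|}
\le C\beta\,e^{2\tau|u-\sqrt a|}.
\]
Given $z\in\mathbb C$, choose $u$ with $u^2=z/w$ and $\re u\ge0$. Then
\[
|u-\sqrt a|=\frac{|u^2-a|}{|u+\sqrt a|}\le\frac{|z-q|}{w\sqrt a}
=\frac{|z-q|}\sigma,
\]
which proves \eqref{eq:growth}. \qed

\section{A moment-matching lemma}

The following construction is from \cite{JVHW15,WY16}.

\begin{lemma}\label{lem:moments}
There are random variables $\theta,\theta'$ in $[0,L]$ with $\E\theta=\E\theta'$
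and $\E[\theta\ln\theta]-\E[\theta'\ln\theta']\ge c/L$, such that the Poisson
mixtures with random means $\theta$ and $\theta'$ are within $n^{-20}$ in total
variation.
\end{lemma}

\begin{proof}
We use a classical fact (see \cite{T63} and its use in \cite{JVHW15,WY16}): the
uniform distance on $[0,1]$ from $x\ln x$ to the polynomials of degree at most
$D$ is at least $c/D^2$. By the Hahn--Banach and Riesz theorems, there are
therefore random variables $\xi,\xi'\in[0,1]$ whose first $D$ moments agree and
for which $\E[\xi\ln\xi]-\E[\xi'\ln\xi']\ge c/D^2$. Take $D=\lceil20L\rceil$,
$\theta=L\xi$ and $\theta'=L\xi'$. The first two claims follow. Expanding the
exponential in a power series gives
\[
\sum_{i\ge0}\Big|\E\frac{e^{-\theta}\theta^i}{i!}
-\E\frac{e^{-\theta'}(\theta')^i}{i!}\Big|
\le\sum_{l>D}\frac{2^l\,|\E\theta^l-\E(\theta')^l|}{l!}
\le\sum_{l>D}\Big(\frac{2eL}l\Big)^l\le\sum_{l>D}e^{-l}\le n^{-20}.\qedhere
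\]
\end{proof}

\end{document}
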